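# Expiring execution-time opacity against statistical attackers is undecidable with three clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timing attacker does not need an execution time that proves a secret: one that makes the secret likely is enough. Expiring execution-time opacity, which is decidable for timed automata, only excludes the first kind of leak. We study the second kind in stochastic timed automata with random delays and exact timeouts. We prove that, with three clocks, no algorithm separates the systems whose execution time is independent of the secret from those in which long execution times reveal the secret with confidence tending to 1. This holds for every expiration date and every atomless delay law giving positive mass to $(0,1)$. The automata we build have no parameter and no controller, terminate almost surely, and are opaque in the original sense. The proof stores counters as degrees of Legendre polynomials, in the difference between two distributions of clock values.

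For exponential delays with rational rates, we also give two algorithms. The first computes, under a bounded time horizon, the expiration dates for which the attacker's confidence is bounded away from 1. The second decides independence for a given rational expiration date, either under a bounded horizon or for regenerative automata, which include all one-clock automata. The case of two clocks remains open.

## I. Introduction

The running time of a program can depend on data that the program is meant to hide. Attacks exploiting this dependence, starting with Kocher's [Koc96], are statistical: they compare how likely a measured duration is under different hypotheses on the secret. We ask whether resistance to such an attacker can be verified for systems modeled by timed automata (TAs) [AD94]. The attacker knows the model and observes only the total execution time.

**Context and related works.** Opacity of TAs is undecidable when the attacker sees timestamped actions [Cas09]. Decidability returns if the time horizon is bounded [AEYM21], if the number of observations is bounded [ADL24], or if only the execution time is observed [ALMS22]. The last notion, *execution-time opacity* (ET-opacity), is coNEXPTIME-complete [DL26].

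Our starting point is the *expiring* ET-opacity of André, Lefaucheux and Marinho [ALM23]. There, a visit to a private location is secret only if it occurs at most $\Delta$ time units before termination. They decide this property for all TAs, without any time horizon, and they show that it becomes undecidable to find suitable values of timing parameters (see also [AAL24]). These works compare *sets* of durations. A duration that is a million times more likely with the secret than without it is therefore considered safe.

Probabilistic forms of opacity have been studied for finite-state systems [BMS15], where the questions that concern us are decidable. Equivalence of probabilistic automata can be tested in polynomial time [Tze92], and equality of their cost distributions is decidable [KMOWW12]. Boundedness of a likelihood ratio is undecidable for labeled Markov chains, but it is coNP-complete when only the length of the run is observed [CKMP22].

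Stochastic timed automata were studied in [BBB+14]. Undecidability results for stochastic timed games [ABKMT16] rely on a player who chooses delays, and concern the comparison of one probability with a threshold. Here there is no player, and two distributions must agree at every duration. We know of no earlier undecidability result for this question.

**Contribution.** We consider three statistical versions of expiring ET-opacity.

- *Weak* opacity bounds the attacker's confidence in the secret away from 1.
- *Full* opacity bounds it away from both 0 and 1.
- *Perfect* opacity makes it independent of the observed duration.

Our main result (Theorem 3) turns a two-counter machine into a stochastic timed automaton with three clocks. If the machine runs forever, the automaton is perfectly opaque. If it halts, the attacker's confidence tends to 1 as the observed duration grows. Every requirement lying between perfect and weak opacity is thus undecidable, for every expiration date. The construction uses exact timeouts and a single delay law, which can be any atomless law giving positive mass to $(0,1)$.

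No individual run simulates the machine. Runs carry a sign, and the counters are encoded in the difference between the clock distributions of the positive and the negative runs. The contributions of all incorrect computations cancel exactly.

We also obtain positive results when the random delays are exponential with rational rates.

1. Under a bounded horizon, the expiration dates ensuring weak or full opacity can be computed (Theorem 1).
2. Perfect opacity for a given rational or infinite date is decidable under a bounded horizon. It is also decidable without a horizon for regenerative automata, which include those with one clock (Theorem 2).
3. If the private location can only be entered during a bounded initial phase, weak opacity is decidable for finite rational dates, and undecidable for a secret that never expires (Corollaries 1 and 4).

Thus the time horizon, which [ALM23] could remove for sets of durations, cannot be removed for distributions.

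**Outline.** Section II presents the model and Section III the problems. Section IV contains the algorithms. Section V, which can be read directly after Section III, proves undecidability. Section VI lists the remaining questions.

## II. Preliminaries

### A. Timed automata

Let $\mathbb X$ be a finite non-empty set of clocks. A *valuation* is a map $v:\mathbb X\to\mathbb R_+$. A *guard* is a conjunction of constraints $x\bowtie c$, where $x\in\mathbb X$, $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. We omit action labels, since the attacker does not see them.

**Definition 1 (TA).** A TA is a tuple $(L,\ell_0,\ell_{priv},\ell_f,\mathbb X,I,E)$ such that:

1. $L$ is a finite set of locations, containing distinct initial, private and final locations $\ell_0$, $\ell_{priv}$, $\ell_f$;
2. each invariant $I(\ell)$ is a conjunction of constraints $x\le c$, and $I(\ell_f)$ is true;
3. $E$ is a finite set of edges $(\ell,g,R,\ell')$, where $g$ is a guard and $R\subseteq\mathbb X$.

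A *state* is a pair $(\ell,v)$ with $v\models I(\ell)$. An edge $(\ell,g,R,\ell')$ is *enabled* in this state if $v\models g$ and the valuation obtained by resetting $R$ to 0 satisfies $I(\ell')$. A *run* starts in $\ell_0$ with all clocks at 0. It alternates delays respecting the invariant, during which all clocks grow at rate 1, and enabled edges. It terminates on entering $\ell_f$.

### B. Stochastic timed automata

**Definition 2 (STA).** A *stochastic timed automaton* is a TA together with a positive rational weight on each edge and a probability law $\mu_\ell$ on $(0,\infty]$ for each location $\ell$.

On entering a state $(\ell,v)$, the automaton draws a fresh delay $D$ with law $\mu_\ell$. It waits $\min(D,b)$ time units, where $b\in[0,\infty]$ is the longest delay allowed by $I(\ell)$. It then takes an enabled edge, chosen with probability proportional to its weight. The run is *blocked* if no edge is enabled, or if it takes infinitely many edges at one instant. The *execution time* $T$ is the time at which $\ell_f$ is entered, with $T=\infty$ if this never happens.

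A *timeout location* is one where $D=\infty$ almost surely. An STA is *Markovian* if each location is a timeout location or has an exponential law with rational rate.

**Example 1.** Let $\ell_0$ have invariant $x\le0$ and two edges of equal weight, leading to $\ell_{priv}$ and to a location $\ell_1$. These two locations have no invariant, have exponential laws of rates 1 and 2 respectively, and each has one unguarded edge to $\ell_f$. This STA is Markovian.

## III. Statistical expiring execution-time opacity problems

Fix an expiration date $\Delta\in[0,\infty]$. A terminating run is *secret* if it enters $\ell_{priv}$ at most $\Delta$ time units before it terminates. Other terminating runs are *non-secret*. Following [ALM23], a TA is *fully $(\le\Delta)$-ET-opaque* if its secret and non-secret runs have the same set of durations.

In an STA, let $S_\Delta$ be the event that the run is secret. We replace the two sets by two measures on $\mathbb R_+$:
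$$\sigma_\Delta(Y)=\Pr(T\in Y,\ S_\Delta),\qquad \nu_\Delta(Y)=\Pr(T\in Y,\ \text{not }S_\Delta).$$

**Definition 3 (statistical opacity).** An STA is

- *weakly $\Delta$-opaque* if $\sigma_\Delta\le K\nu_\Delta$ for some $K>0$;
- *fully $\Delta$-opaque* if $\sigma_\Delta\le K\nu_\Delta$ and $\nu_\Delta\le K\sigma_\Delta$ for some $K>0$;
- *perfectly $\Delta$-opaque* if $\sigma_\Delta=K\nu_\Delta$ for some $K>0$.

Each notion *under horizon* $N\in\mathbb N$ is obtained by restricting both measures to $[0,N)$.

*Remark 1.* Perfect opacity implies full opacity, which implies weak opacity. The inequality $\sigma_\Delta\le K\nu_\Delta$ says that the attacker's confidence $\Pr(S_\Delta\mid T)$ is almost surely at most $K/(K+1)$. Full opacity is a differential-privacy requirement with an unspecified constant.

**Example 2.** The TA underlying Example 1 is fully $(\le\infty)$-ET-opaque, since both branches allow every duration. For $\Delta=\infty$, however, the confidence after observing $t$ is $1/(1+2e^{-t})$, which tends to 1. So the STA is not weakly $\infty$-opaque. For finite $\Delta$, it is weakly $\Delta$-opaque with $K=e^{\Delta}/2$.

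For each of the three notions, we consider the three problems of [ALM23].

> **Decision problem.**
> *Input:* an STA and $\Delta\in\mathbb Q_+\cup\{\infty\}$.
> *Problem:* is the STA $\Delta$-opaque?

> **Emptiness problem.**
> *Input:* an STA.
> *Problem:* is there no $\Delta\in[0,\infty]$ for which it is $\Delta$-opaque?

> **Computation problem.**
> *Input:* an STA.
> *Problem:* compute the set of such dates, in a form that allows testing emptiness.

## IV. Decidable cases for Markovian STAs

### A. Folding a bounded run

We cut $[0,N)$ into $N$ unit intervals, called *layers*, and read them in parallel. This stacking is borrowed from time-bounded verification [ORW09]. We combine it with the classical uniformization of Markov processes.

The *type* of a state consists of its location and, for each clock, its integer part and whether it is an integer.

**Lemma 1.** *Consider a Markovian STA started in a state with integer clock values, and let $N\ge1$. Its run on $[0,N)$ can be generated from*

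- *a Poisson process $\theta_1<\dots<\theta_m$ on $(0,1)$, of computable rational rate $\Lambda$, and*
- *letters $a_0,\dots,a_m$ from a finite alphabet, drawn independently with computable rational probabilities, $a_1,\dots,a_m$ having the same law,*

*so that the following holds, with $\theta_0=0$.*

1. *Edges are taken, and clocks have integer values, only at the* grid times *$i+\theta_j$, where $0\le i<N$ and $0\le j\le m$.*
2. *Label each grid time with the types before and after it, the clocks it resets, and whether the run enters $\ell_{priv}$, terminates or blocks there. Every first-order property of these labels, of the layers $i$ and of the order on positions $j$ is an effectively regular property of the word $a_0\cdots a_m$. The property may also refer to a marked letter, or to a separator inserted in the word.*

*Proof.* Let $\lambda>0$ be a rational upper bound on the rates $\lambda_\ell$, where $\lambda_\ell=0$ in timeout locations. By memorylessness, all random delays can be generated from one Poisson process of rate $\lambda$, whose points we call *rings*. At a ring, the current delay expires with probability $\lambda_\ell/\lambda$. The fractional parts of the rings in $[0,N)$ form a Poisson process of rate $\Lambda=N\lambda$, and their layers are independent and uniform.

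Every edge is triggered by a ring or by a clock with an integer value. A clock has an integer value only at an integer distance from its last reset, or from time 0. Item 1 follows by induction along the run.

At a grid time, the automaton takes a possibly empty sequence of edges. This sequence starts if the delay expires or if the invariant forbids waiting. It continues as long as the invariant forbids waiting. Its *effect* consists of the resulting type, the clocks reset, and whether the run entered $\ell_{priv}$, terminated or blocked.

The type determines the enabled edges and whether waiting is allowed, and only finitely many types occur before time $N$. Given the initial type and whether there is a ring, the law of the effect is therefore obtained from reachability probabilities in a finite Markov chain. It is rational and computable.

For each grid time, draw in advance an independent table giving an effect for each type, with and without a ring. Let $a_j$ consist of the $N$ tables at position $j$ and, if $j\ge1$, the layer of the ring at that position.

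The labels are now the unique solution of the following conditions.

- The effect at each grid time is read from its table.
- The location on arrival is the one left by the preceding grid time, or the starting location at time 0.
- Suppose a clock was last reset at $i'+\theta_{j'}$. On arrival at $i+\theta_j$, it equals $i-i'$ if $j=j'$. It lies in $(i-i',i-i'+1)$ if $j>j'$, and in $(i-i'-1,i-i')$ if $j<j'$. For a clock not yet reset, with initial value $c$, take $i'=-c$ and $j'=0$.
- After termination or blocking, grid times have a dummy label.

These are first-order conditions on a word carrying $N$ labels per position. Quantifying over the labels gives a monadic second-order formula on $a_0\cdots a_m$. Such formulas define effectively regular languages, by the Büchi–Elgot–Trakhtenbrot theorem. ∎

We use Lemma 1 together with the Mecke formula [LP17], in the following form. Consider an event asserting that the run terminates at $n+\theta_j$ for some $j\ge1$ and has some further property. On this event, $T$ has a density on $(n,n+1)$. Its value at $n+t$ is $\Lambda$ times the probability that, after an extra point with a random letter is inserted at $t$, the run terminates at $n+t$ and has the property.

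### B. Bounded horizon

**Theorem 1.** *Given a Markovian STA and a horizon $N$, the set of dates $\Delta\in[0,\infty]$ for which it is weakly (resp. fully) $\Delta$-opaque under horizon $N$ is computable. It is a finite union of intervals with endpoints in $\mathbb N\cup\{\infty\}$.*

*Proof.* All dates $\Delta\ge N$ behave like $N$. So let $\Delta=k+\theta\le N$, with $k\in\mathbb N$ and $0\le\theta<1$. We give a test whose answer depends only on $k$ and on whether $\theta=0$. This proves the theorem.

By Lemma 1 and the Mecke formula, both measures consist of atoms at integers and a density elsewhere. Assume first that $\theta>0$, and fix $n<N$.

*Densities.* Let $(a,b)$ be $(0,\theta)$ or $(\theta,1)$, and let $t\in(a,b)$. A run terminating at $n+t$ is secret iff it enters $\ell_{priv}$ at or after $n+t-\Delta$. The layer of this threshold depends only on $n$, $k$ and the choice of $(a,b)$. Mark the letter at $t$, and insert a separator at the fractional part of $t-\theta$. By Lemma 1, "the run terminates at $n+t$ and is secret" is then described by a regular language $\mathcal L$ that depends on neither $t$ nor $\theta$.

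The mark and the separator cut $(0,1)$ into three intervals. For both choices of $(a,b)$, their lengths are $t-a$, a positive constant $h\in\{\theta,1-\theta\}$, and $b-t$. The density of $\sigma_\Delta$ at $n+t$ is thus
$$\Lambda e^{-\Lambda}\sum_{m_1,m_2,m_3\ge0}w(m_1,m_2,m_3)\,\frac{(\Lambda(t-a))^{m_1}}{m_1!}\,\frac{(\Lambda h)^{m_2}}{m_2!}\,\frac{(\Lambda(b-t))^{m_3}}{m_3!},$$
where $w(m_1,m_2,m_3)\in[0,1]$ is the probability of $\mathcal L$ given the numbers of points in the three intervals.

If $w=0$, the density vanishes. Otherwise, let $\alpha$ and $\beta$ be the least values of $m_1$ and of $m_3$ on the support of $w$. After division by $(t-a)^\alpha(b-t)^\beta$, the series is continuous and positive on $[a,b]$. So the density lies between two positive multiples of $(t-a)^\alpha(b-t)^\beta$. We can test whether $w=0$, and compute $\alpha$ and $\beta$, by shortest-path computations in an automaton for $\mathcal L$ restricted to letters of positive probability.

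The same analysis applies to $\nu_\Delta$, with exponents $\alpha'$ and $\beta'$. Hence $\sigma_\Delta\le K\nu_\Delta$ holds on $(n+a,n+b)$ for some $K$ iff the first density vanishes, or neither density vanishes and $\alpha\ge\alpha'$ and $\beta\ge\beta'$. The converse inequality is symmetric.

*Atoms.* For termination at time $n$, put the separator at $1-\theta$. An atom is then positive iff a regular language, independent of $\theta$, contains a word of positive probability.

If $\theta=0$, the threshold $T-\Delta$ has the same fractional part as $T$. The same argument then works with $(a,b)=(0,1)$ and no separator. In all cases there are finitely many intervals and atoms, so it suffices to test each of them. ∎

Expiration can itself provide the horizon, for instance when the secret is a key loaded at start-up.

**Corollary 1.** *For Markovian STAs that cannot enter $\ell_{priv}$ after a given time $c$, the weak decision problem is decidable for finite $\Delta$.*

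*Proof.* The measure $\sigma_\Delta$ is carried by $[0,c+\Delta]$. Apply Theorem 1 with $N>c+\Delta$. ∎

### C. The subclass of regenerative STAs

A *regeneration* is an instant $t>0$ such that, after the edges taken at $t$, the run has neither terminated nor blocked and all clocks have integer values.

**Definition 4.** Let $B\ge1$ be an integer. An STA is *$B$-regenerative* if, almost surely, for every $t\ge0$, either the run terminates or blocks by time $t+B$, or $(t,t+B]$ contains a regeneration.

Every one-clock STA is 1-regenerative, since within one time unit its clock is reset or reaches an integer. So is every STA that resets clocks only at integer times.

**Theorem 2.** *The perfect decision problem is decidable for Markovian STAs under a given horizon. It is decidable without a horizon for Markovian STAs that are $B$-regenerative for a given $B$, and in particular for Markovian STAs with one clock.*

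The proof uses renewal equations, which are standard for regenerative models [CKT94]. Its use of the Lindemann–Weierstrass theorem follows [ASSB00].

*Proof.* The case $\Delta=\infty$ reduces to $\Delta=0$. Indeed, we can record visits to $\ell_{priv}$ in the locations, and send the corresponding runs through a new private location, in zero time, just before $\ell_f$. By rescaling time, we may thus assume $\Delta\in\mathbb N$.

*A computable field.* Let $\mathcal E$ be the ring of finite sums $\sum\beta_ie^{\gamma_i}$ with $\beta_i,\gamma_i$ algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So equality is decidable in $\mathcal E$. The functions $s$ and $e^{-s}$ are algebraically independent over $\mathbb C$. Hence the field $\mathcal F$ of rational functions in $s$ and $e^{-s}$ with coefficients in $\mathcal E$ has computable operations and decidable equality. We can also test whether an element of $\mathcal F$ is constant, by checking whether its numerator and denominator are proportional.

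*Bounded measures.* Consider the law of a grid time singled out by a first-order property as in Lemma 1, restricted to an event of the same kind. Take a complete deterministic automaton for the corresponding language. Average its transition matrices over the law of the letters. This gives rational matrices $W$ for an ordinary letter and $W'$ for the marked letter. Put $A=\Lambda(W-\mathrm{Id})$. The density at $n+t$ then has the form
$$\Lambda\,u\,e^{tA}\,W'\,e^{(1-t)A}\,u'$$
with rational vectors $u,u'$. Similarly, each atom has the form $ue^{A}u'$.

By the Jordan decomposition, atoms lie in $\mathcal E$, and densities are finite sums of terms $c\,t^je^{\gamma t}$ with $c\in\mathcal E$ and $\gamma$ algebraic. Integrating against $e^{-s(n+t)}$ shows that the Laplace transform of such a measure is a computable element of $\mathcal F$. Since $\Delta$ is an integer, this applies to the restrictions of $\sigma_\Delta$ and $\nu_\Delta$ to a horizon.

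*Removing the horizon.* Let $C$ be the largest constant of the STA. In a state with integer clock values, replacing the values above $C$ by $C+1$ changes neither the law of the future edges and delays nor the future regenerations. This leaves finitely many such states, among them the initial state $q_0$. For two of them, $q$ and $q'$, define the following measures for the run started in $q$:

- $\kappa_{qq'}$ is the law of the first regeneration, on the event that it occurs by time $B$ and leads to $q'$;
- $\psi_q$ is the law of $T$ on the event that $\Delta<T\le\Delta+B$, that $(0,T-\Delta)$ contains no regeneration, and that the run is secret.

Both are bounded measures of the kind just treated.

Consider a terminating run with $T>\Delta$. Cut it at its last regeneration strictly before $T-\Delta$, or at 0 if there is none. By Definition 4, the gaps between 0 and the successive regenerations are at most $B$, and the cut is within $B$ of $T-\Delta$. Secrecy depends only on the part after the cut. The strong Markov property therefore gives
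$$\sigma_\Delta=\sigma_\Delta|_{[0,\Delta]}+\sum_{k\ge0}\sum_q(\kappa^{*k})_{q_0q}*\psi_q .$$
As $\kappa$ has no atom at 0, its Laplace transform $\hat\kappa(s)$ tends to 0 when $s\to+\infty$. For large $s$, the transform of $\sum_k\kappa^{*k}$ is thus $(\mathrm{Id}-\hat\kappa(s))^{-1}$. It follows that $\hat\sigma_\Delta$ is a computable element of $\mathcal F$. The same holds for $\hat\nu_\Delta$.

In both settings, by uniqueness of Laplace transforms, perfect opacity holds iff the two transforms are both zero, or are both non-zero with a constant quotient. This is decidable. ∎

## V. Undecidability for STAs with three clocks

Fix an atomless law $\mu$ on $(0,\infty)$ with $p=\mu((0,1))>0$. A *$\mu$-STA* is an STA in which each location is a timeout location or has law $\mu$. If $\mu$ is exponential with rational rate, a $\mu$-STA is Markovian. If $\mu$ is uniform on $(0,1)$, every delay in the automata below is either forced or uniform among the allowed delays, as in the uniform semantics of [BBB+14].

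A two-counter machine $\mathcal M$ has a finite set $Q$ of states, with distinct initial and halting states $q_0$ and $q_h$. Every state other than $q_h$ increments a counter, decrements a counter, or branches on whether a counter is zero. Both counters start at 0. We may assume that $\mathcal M$ never decrements a zero counter, and that it empties both counters before halting. Halting is undecidable [Min67].

### A. Counters as polynomials

Besides the identity $\mathrm{Id}$, consider three operators on functions on $[0,1]$:
$$(Xf)(r)=rf(r),\qquad (Vf)(r)=\int_0^rf,\qquad(\Pi f)(r)=\int_0^1f .$$
Each will be implemented with one random delay. Put
$$J=2\,\mathrm{Id}-4X+2V .$$
The shifted Legendre polynomials are
$$P_n(r)=\frac1{n!}\frac{d^n}{dr^n}\big(r^n(1-r)^n\big)=\sum_{k\ge0}c_{n,k}(-r)^k,\qquad c_{n,k}=\binom{2k}{k}\binom{n+k}{2k}.$$
We also set $P_{-1}=P_0=1$.

A counter with value $n$ is represented by the column vector $\Phi_n=(P_n,P_{n-1})$. Its components are indexed by $a\in\{0,1\}$, so component $a$ is $P_{n-a}$. Define
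$$\mathrm{Inc}=\begin{pmatrix}J&-\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix},\qquad
\mathrm{Dec}=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&J\end{pmatrix},$$
$$\mathrm{Zero}=\begin{pmatrix}\Pi&0\\ \Pi&0\end{pmatrix},\qquad
\mathrm{Pos}=\begin{pmatrix}\mathrm{Id}-\Pi&0\\-\Pi&\mathrm{Id}\end{pmatrix}.$$

**Lemma 2.**

1. *$\mathrm{Inc}\,\Phi_n=\Phi_{n+1}$ for $n\ge0$, and $\mathrm{Dec}\,\Phi_n=\Phi_{n-1}$ for $n\ge1$.*
2. *$\mathrm{Zero}\,\Phi_0=\Phi_0$ and $\mathrm{Pos}\,\Phi_0=0$.*
3. *$\mathrm{Zero}\,\Phi_n=0$ and $\mathrm{Pos}\,\Phi_n=\Phi_n$ for $n\ge1$.*

*Proof.* Item 1 follows from
$$JP_n=P_{n+1}+P_{n-1}\qquad(n\ge0).\tag{1}$$
This is a combination of two classical Legendre recurrences, chosen so that the coefficients do not depend on $n$. We check it directly.

Both sides have constant term 2. For $k\ge1$, the coefficient of $(-r)^k$ in $JP_n$ is $2c_{n,k}+(4-2/k)\,c_{n,k-1}$. Applying Pascal's rule twice, and using $\binom{2k}{k}=(4-2/k)\binom{2k-2}{k-1}$, we get
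$$c_{n+1,k}-2c_{n,k}+c_{n-1,k}=\binom{2k}{k}\binom{n+k-1}{2k-2}=(4-2/k)\,c_{n,k-1}.$$
This includes $n=0$, where $c_{-1,k}=0$. So (1) holds.

For $n\ge1$, the $(n-1)$-th derivative of $r^n(1-r)^n$ vanishes at 0 and 1, so $\Pi P_n=0$. Together with $\Pi P_0=1$ and $\Phi_0=(1,1)$, this gives items 2 and 3. ∎

### B. A coin that is biased only if the machine halts

The matrices above have negative coefficients. We simulate them by carrying a sign, as in the passage from weighted to probabilistic automata [Tur69].

A *trial* is a random process with two registers $\rho_1,\rho_2\in[0,1]$, a sign $\varepsilon$, and a *mode* in $\{\iota_1,\iota_2\}\cup(Q\times\{0,1\}^2)$. It starts in mode $\iota_1$ with sign $+$ and arbitrary registers.

Each mode has a list of *moves*, with repetitions allowed. A move $(e,O,i,\beta)$ consists of a sign $e$, an operator $O\in\{\mathrm{Id},X,V,\Pi\}$, a register number $i$ and a target mode $\beta$.

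- Mode $\iota_1$ has the single move $(+,\Pi,1,\iota_2)$.
- Mode $\iota_2$ has the four moves $(+,\Pi,2,(q_0,a_1,a_2))$ with $a_1,a_2\in\{0,1\}$.
- Consider a mode $(q,a_1,a_2)$, where $q\ne q_h$ acts on counter $i$. Each transition $q\to q'$ of $\mathcal M$ corresponds to one of the matrices $\mathrm{Inc}$, $\mathrm{Dec}$, $\mathrm{Zero}$, $\mathrm{Pos}$. For each $b\in\{0,1\}$, expand the entry in row $b$ and column $a_i$ as a sum of terms $eO$. Each term gives a move $(e,O,i,\beta)$, where $\beta$ is obtained from the mode by replacing $q$ by $q'$ and $a_i$ by $b$.

The operator $J$ expands into eight terms, so every list has at most nine moves. Let $\eta=1/90$.

In one *round*, the trial picks each listed move with probability $\eta$, and no move with the remaining probability. It also draws $D$ with law $\mu$. The round *fails* if no move was picked or if $D\ge1$. Otherwise the move $(e,O,i,\beta)$ acts as follows.

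| $O$ | Action |
|---|---|
| $\mathrm{Id}$ | do nothing |
| $X$ | fail unless $D<\rho_i$ |
| $V$ | fail unless $D\ge\rho_i$, and in that case set $\rho_i:=D$ |
| $\Pi$ | set $\rho_i:=D$ |

If the round does not fail, $\varepsilon$ is multiplied by $e$ and the mode becomes $\beta$.

The trial ends in one of two ways. If a round fails, its *outcome* is a fresh fair sign. If it enters a mode with state $q_h$, its outcome is $\varepsilon$. Let $g_\pm(k)$ be the probability that the trial lasts $k$ rounds and has outcome $\pm$, and let $G_\pm(z)=\sum_{k\ge1}g_\pm(k)z^k$.

**Lemma 3.** *The series $G_\pm$ do not depend on the initial registers and converge for $|z|<10$. They satisfy $g_\pm(1)>1/3$ and $G_+(1)+G_-(1)=1$. Moreover,*
$$G_+(z)-G_-(z)=\begin{cases}4(\eta pz)^{H+2}&\text{if $\mathcal M$ halts after $H$ steps,}\\0&\text{if $\mathcal M$ does not halt.}\end{cases}$$

*Proof.* Both registers are overwritten before being tested. A trial lasts more than $k$ rounds with probability at most $(9\eta)^k=10^{-k}$. Finally, $g_\pm(1)\ge(1-\eta)/2$. This proves the first assertions.

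Let $\varphi(d)=\mu((0,d])/p$ for $d\in[0,1]$, and put $r_i=\varphi(\rho_i)$. As $\mu$ is atomless, $U=\varphi(D)$ is uniform on $(0,1)$ conditionally on $D<1$, and it is independent of the past. Since $\varphi$ is non-decreasing and $U\ne r_i$ almost surely, the tests $D<\rho_i$ and $U<r_i$ agree almost surely. We can therefore reason with $U,r_1,r_2$.

For a mode $\alpha$, define a signed measure on $[0,1]^2$ by
$$m_k^\alpha(Y)=\mathbb E\big[\varepsilon\cdot\mathbf 1\{\text{round $k$ takes place, does not fail, and ends in mode $\alpha$ with }(r_1,r_2)\in Y\}\big],$$
where $\varepsilon$ is the sign after round $k$.

Suppose that $m_k^\alpha$ has a density $f$. Then a move $(e,O,i,\beta)$ of $\alpha$ contributes $\eta p\,e\,Of$ to the density of $m_{k+1}^\beta$, with $O$ acting on the variable $r_i$. Indeed, $\eta p$ is the probability that the move is picked and $D<1$. The test $U<r_i$ succeeds with probability $r_i$, which gives $X$. Replacing $r_i$ by $U$ when $U\ge r_i$ integrates $f$ over the old values below the new one, which gives $V$. Replacing $r_i$ unconditionally gives $\Pi$.

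Let $(q_t,n_1,n_2)$ be the configuration of $\mathcal M$ after $t$ steps, when it exists. We claim that $m_{t+2}^{(q,a_1,a_2)}$ has density
$$\begin{cases}(\eta p)^{t+2}\,P_{n_1-a_1}(r_1)\,P_{n_2-a_2}(r_2)&\text{if }q=q_t,\\0&\text{otherwise.}\end{cases}\tag{2}$$

For $t=0$, the first two rounds make the registers independent and uniform. They give mass $(\eta p)^2$ to each mode $(q_0,a_1,a_2)$, with sign $+$. This is (2), since $P_0=P_{-1}=1$.

Assume (2) for $t$, with $q_t\ne q_h$ acting on counter $i$. Modes with a state other than $q_t$ may have positive probability, but their signed density is zero, so they contribute nothing to the next round. For each transition $q_t\to q'$, the moves apply $\eta p$ times the corresponding matrix to the factor $\Phi_{n_i}$, and leave the other factor unchanged. By Lemma 2, an increment or a decrement produces the new counter value. In a zero test, the correct branch receives $\Phi_{n_i}$ and the other receives 0. This proves (2) for $t+1$.

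Failed trials have fair outcomes. Hence $g_+(k)-g_-(k)$ is the total signed mass, after round $k$, of the four modes with state $q_h$. If $\mathcal M$ does not halt, this mass is always zero by (2).

If $\mathcal M$ halts after $H$ steps, the mass is zero for $k<H+2$. It equals $4(\eta p)^{H+2}$ for $k=H+2$, because both counters are then zero. At that point, all modes from which the trial continues have zero signed density. So the mass is zero for every larger $k$. ∎

### C. Rounds with three clocks

We preserve the registers by resetting clocks periodically, a standard device for timed and hybrid automata (see, e.g., [HKPV98]).

**Lemma 4.** *Consider a finite control that performs rounds as above, and makes random choices with rational probabilities between them. It can be implemented by a $\mu$-STA with three clocks, whose TA and weights do not depend on $\mu$. In every run of the underlying TA, the first round starts at time 1 and each round lasts exactly 3 time units.*

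*Proof.* The clocks are $y,x_1,x_2$. At the start of each round, we maintain
$$y=0,\qquad x_i=3-i-\rho_i\quad(i=1,2).\tag{3}$$
To establish (3), the automaton waits in $\ell_0$ until $y=1$ and resets $y$. This corresponds to $\rho_1=1$ and $\rho_2=0$.

The finite control, including the mode and the sign, is stored in the locations. Random choices, including that of the next move, are made between rounds by weighted edges leaving timeout locations with invariant $y\le0$.

A round goes through four locations. Times below are measured from its start.

1. The first location has law $\mu$ and invariant $y\le1$. Let $i$ be the register of the chosen move, or $i=1$ if there is none. There are three outgoing edges, with guards
$$y=1,\qquad y<1\wedge x_i<3-i,\qquad y<1\wedge x_i\ge3-i .$$
By (3), these distinguish the cases $D\ge1$, $D<\rho_i$ and $\rho_i\le D<1$. The edge records whether the round fails. It resets $x_i$ if the move sets $\rho_i:=D$.

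2. For $i=1$ and then $i=2$, a timeout location has invariant $x_i\le b_i$. Its only edge has guard $x_i=b_i$ and resets $x_i$. Here $b_i=i$ if $x_i$ was reset in step 1, and $b_i=3$ otherwise. In both cases the edge is taken at time $i+\rho_i$, where $\rho_i$ is the updated value.

3. The last location is a timeout location with invariant $y\le3$. Its only edge has guard $y=3$ and resets $y$.

Since $\min(D,1)\le1+\rho_1\le2+\rho_2\le3$, each invariant holds when its location is entered. At time 3, (3) holds again. The argument is valid for every delay in $[0,1]$ in step 1, and hence for every run of the underlying TA. ∎

### D. From a small bias to an unbounded leak

The bias of one trial is tiny. We amplify it by repetition, an idea also used for labeled Markov chains in [CKMP22].

**Theorem 3.** *Let $\mu$ be an atomless law on $(0,\infty)$ with $\mu((0,1))>0$. From a two-counter machine $\mathcal M$, one can compute, independently of $\mu$, the TA and the weights of a $\mu$-STA with three clocks such that the following holds for every $\Delta\in[0,\infty]$.*

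1. *$T$ is almost surely finite and has an exponentially decreasing tail, $\Pr(S_\Delta)=1/2$, and the underlying TA is fully $(\le\Delta)$-ET-opaque.*
2. *If $\mathcal M$ does not halt, then $\sigma_\Delta=\nu_\Delta$.*
3. *If $\mathcal M$ halts, then $\Pr(S_\Delta\mid T=t)\to1$ as $t\to\infty$ along the possible execution times.*

*Proof.* For a sign $s$, the *$s$-loop* repeats trials as long as their outcome is $s$. The automaton draws a fair sign $s$ and executes the $s$-loop, using Lemma 4. If $s=-$, it then enters $\ell_f$. If $s=+$, it first passes through $\ell_{priv}$, which has invariant $y\le0$. Thus a terminating run is secret iff $s=+$, whatever $\Delta$ is.

Let $f_s(n)$ be the probability that the $s$-loop lasts $n$ rounds. Then
$$\sigma_\Delta(\{1+3n\})=\tfrac12f_+(n),\qquad\nu_\Delta(\{1+3n\})=\tfrac12f_-(n).$$
For each $n\ge1$ and each $s$, the loop can consist of $n$ trials that fail in their first round, so $f_s(n)>0$. By Lemma 4, the secret and the non-secret runs of the underlying TA therefore both have the set of durations $\{1+3n:n\ge1\}$.

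By Lemma 3, the pairs (length, outcome) of successive trials are independent and identically distributed. Hence
$$F_s(z):=\sum_nf_s(n)z^n=\frac{G_{-s}(z)}{1-G_s(z)}.\tag{4}$$
In particular $F_s(1)=1$, so the loops terminate almost surely.

We have $G_s(1)<1$ and $G_s(3)\ge3g_s(1)>1$. So there is a unique $z_s\in(1,3)$ with $G_s(z_s)=1$, and it is a simple zero of $1-G_s$.

It is the only zero with $|z|\le z_s$. Indeed, such a zero satisfies $\sum_kg_s(k)\,(z_s^k-\operatorname{Re}z^k)=0$, where all terms are non-negative. As $g_s(1)>0$, this forces $z=z_s$.

The function $F_s$ is meromorphic for $|z|<10$, and $G_{-s}(z_s)>0$. Subtracting its pole at $z_s$ leaves a function holomorphic on a disk of radius larger than $z_s$. Therefore
$$f_s(n)\sim C_s\,z_s^{-n}\qquad\text{for some }C_s>0.\tag{5}$$
This completes item 1.

If $\mathcal M$ does not halt, then $G_+=G_-$, and (4) gives item 2.

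If $\mathcal M$ halts, then $G_+(z)>G_-(z)$ for $0<z<10$, so $z_+<z_-$. By (5), $f_-(n)/f_+(n)\to0$, which is item 3. ∎

**Corollary 2.** *For $\mu$-STAs with three clocks, the decision and emptiness problems are undecidable, and the computation problem is unsolvable, for weak, full and perfect opacity. For the decision problem, $\Delta$ can be fixed arbitrarily. For weak and full opacity, the results also hold with any prescribed constant $K\ge1$. For Markovian STAs, the perfect decision problem is $\Pi^0_1$-complete.*

*Proof.* In case 2 of Theorem 3, all these properties hold for all dates. In case 3, they all fail for all dates. For the upper bound, an STA is perfectly $\Delta$-opaque iff it is so under every horizon, and each horizon can be checked by Theorem 2. ∎

*Remark 2.* The attacker needs no precise measurement. In case 3, we also have $\Pr(S_\Delta\mid T>t)\to1$, so it is enough to notice that the run is slow. On the other hand, such runs are rare. The theorem concerns the attacker's worst-case confidence, as does Definition 3.

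Failure of perfect opacity can always be detected on a finite horizon. For the other two notions, neither answer can be certified in general.

**Corollary 3.** *For $\mu$-STAs with three clocks and any fixed $\Delta$, neither weak (resp. full) $\Delta$-opacity nor its negation is semi-decidable.*

*Proof.* Theorem 3 reduces non-halting to opacity. It remains to reduce halting to opacity.

Modify the automaton as follows. Non-secret runs execute the $+$-loop. Secret runs execute either the $+$-loop or two successive $-$-loops, with equal probabilities. The ratio of $\sigma_\Delta$ to $\nu_\Delta$ at $1+3n$ is then
$$\frac12+\frac{(f_-*f_-)(n)}{2f_+(n)} .$$
By (5), $(f_-*f_-)(n)\sim C_-^2\,n\,z_-^{-n}$. If $\mathcal M$ halts, then $z_->z_+$, so the ratio is bounded and the STA is fully opaque. Otherwise $z_-=z_+$, so the ratio is unbounded and the STA is not weakly opaque. ∎

Finally, a designer may fix an acceptable constant $K$ and ask how long a secret can safely remain valid. For sets of durations, the weakly safe dates are either unbounded or at most doubly exponential [ALM23]. Nothing similar holds here.

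**Corollary 4.** *From $\mathcal M$, one can compute a $\mu$-STA with three clocks that can enter $\ell_{priv}$ only at time 1 and has the following property. For every $K\ge1$, the set $\{\Delta:\sigma_\Delta\le K\nu_\Delta\}$ is*

- *$[0,\infty]$ if $\mathcal M$ does not halt;*
- *$[0,\Delta_K)$ with $3H<\Delta_K<\infty$ if $\mathcal M$ halts after $H$ steps.*

*Consequently, Corollary 1 fails for $\Delta=\infty$, and no computable function of the automaton bounds $\Delta_K$.*

*Proof.* In the automaton of Theorem 3, move the visit to $\ell_{priv}$ before the loop. A run with $n$ rounds is now secret iff $s=+$ and $3n\le\Delta$. So $\sigma_\Delta\le K\nu_\Delta$ iff $f_+(n)\le Kf_-(n)$ for all $n\le\Delta/3$.

If $\mathcal M$ does not halt, this always holds. Otherwise, (5) gives a least $n$ with $f_+(n)>Kf_-(n)$, and $\Delta_K=3n$. By Lemma 3 and (4), $f_+$ and $f_-$ agree below $H+2$, so $n\ge H+2$. A computable bound on $\Delta_K$ would thus bound $H$ and decide halting. ∎

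## VI. Conclusion and perspectives

**Conclusion.** Restricting the attacker to the execution time makes opacity decidable as long as only the possibility of each duration matters. Once its likelihood matters, three clocks and exact timeouts suffice for undecidability, even if the system is promised either to leak nothing or to leak with arbitrarily high confidence. For Markovian STAs, part of the problem becomes decidable again under a bounded horizon, under regeneration, or when an early secret expires.

**Summary.** Table I collects the results for Markovian STAs. The symbol ✓ means solvable, × means unsolvable, and ? means not settled here.

| Setting | Notion | Decision | Emptiness | Computation |
|---|---|---|---|---|
| Bounded horizon | weak, full | ✓ (Thm. 1) | ✓ (Thm. 1) | ✓ (Thm. 1) |
| Bounded horizon | perfect | ✓ (Thm. 2) | ? | ? |
| Regenerative, including one clock | weak, full | ? | ? | ? |
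| Regenerative, including one clock | perfect | ✓ (Thm. 2) | ? | ? |
| Three or more clocks | all three | × (Cor. 2) | × (Cor. 2) | × (Cor. 2) |

*Table I. Results for Markovian STAs.*

**Perspectives.** The main open case is that of two clocks. Our reduction uses one clock as a time reference and one for each counter, so two clocks give only one counter. It also relies on exact timeouts, and does not cover automata in which every delay is random. For regenerative automata, deciding weak and full opacity appears to require comparing decay rates defined by transcendental equations, which the method of Theorem 2 does not do.

## References

[AAL24] É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. FSTTCS 2024. arXiv:2410.01659.

[ABKMT16] S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, A. Trivedi. Stochastic timed games revisited. MFCS 2016. arXiv:1607.05671.

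[AD94] R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[ADL24] É. André, S. Dépernet, E. Lefaucheux. The bright side of timed opacity. ICFEM 2024. Extended version: arXiv:2408.12240.

[AEYM21] I. Ammar, Y. El Touati, M. Yeddes, J. Mullins. Bounded opacity for timed systems. *Journal of Information Security and Applications* 61, 2021.

[ALM23] É. André, E. Lefaucheux, D. Marinho. Expiring opacity problems in parametric timed automata. ICECCS 2023. arXiv:2403.07647.

[ALMS22] É. André, D. Lime, D. Marinho, J. Sun. Guaranteeing timed opacity using parametric timed model checking. *ACM TOSEM* 31(4), 2022.

[ASSB00] A. Aziz, K. Sanwal, V. Singhal, R. Brayton. Model-checking continuous-time Markov chains. *ACM TOCL* 1(1), 2000.

[BBB+14] N. Bertrand, P. Bouyer, T. Brihaye, Q. Menet, C. Baier, M. Größer, M. Jurdziński. Stochastic timed automata. *LMCS* 10(4), 2014.

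[BMS15] B. Bérard, J. Mullins, M. Sassolas. Quantifying opacity. *Mathematical Structures in Computer Science* 25(2), 2015.

[Cas09] F. Cassez. The dark side of timed opacity. ISA 2009.

[CKMP22] D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser. The big-O problem. *LMCS* 18(1), 2022.

[CKT94] H. Choi, V. G. Kulkarni, K. S. Trivedi. Markov regenerative stochastic Petri nets. *Performance Evaluation* 20, 1994.

[DL26] S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478, 2026.

[HKPV98] T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *JCSS* 57(1), 1998.

[KMOWW12] S. Kiefer, A. S. Murawski, J. Ouaknine, B. Wachter, J. Worrell. On the complexity of the equivalence problem for probabilistic automata. FoSSaCS 2012. arXiv:1112.4644.

[Koc96] P. C. Kocher. Timing attacks on implementations of Diffie–Hellman, RSA, DSS, and other systems. CRYPTO 1996.

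[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[ORW09] J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. CONCUR 2009.

[Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the AMS* 21, 1969.

[Tze92] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* 21(2), 1992.
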